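# A join tree architecture for identifying minimal CPT messages

Claude

*Autonomous unpublished manuscript*

**Abstract** Butz, Yao and Hua showed that the messages of *join tree* (JT) propagation in a Bayesian network (BN) can be labeled as products of *conditional probability tables* (CPTs). We give an architecture that identifies the minimal labels, for propagation without evidence under a fixed ancestral numbering. Our labels are correct for every choice of the BN's CPTs, and for almost every choice each correct labeling contains them. The earlier labels can describe exponentially larger tables. For $n$ variables and at most $n$ JT nodes of size at most $w$, all messages are labeled deterministically in $O(nw^2)$ time, which is the worst-case length of the output. The earlier analysis gives $O(nw^3)$. Under any amount of evidence, a Monte Carlo algorithm finds minimal labels for the posterior of every node $N$ in total time $O(\sum_N|N|^\omega)$, for any $\omega$ above the matrix multiplication exponent. Any exponent attained for this task is also attained for Boolean matrix multiplication. Finally, our local BNs preserve every independence that a sound BN with the same numbering can preserve. The published claim that local BNs preserve all conditional independencies is false, even if JT nodes of size $n/3$ are allowed.

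**Keywords** Bayesian networks · Join trees · Probabilistic inference · Conditional independence

## 1 Introduction

A *Bayesian network* (BN) (Pearl 1988) represents a joint distribution by a *directed acyclic graph* (DAG) and one *conditional probability table* (CPT) per variable. Exact inference is NP-hard (Cooper 1990), but it is feasible when the BN has a *join tree* (JT) with small nodes. Neighbouring nodes then exchange messages. In the Shafer-Shenoy (SS) architecture a message is a single potential (Shafer and Shenoy 1990), and in LAZY propagation it is a list of potentials (Madsen and Jensen 1999). Neither architecture says which probabilities these potentials represent.

Butz et al. (2009) supplied this meaning. Their Theorem 2 states that each SS message is a product of CPTs, whose labels are found by their *IdentifyCPTMessages* (ICM) algorithm. Their Theorem 1 bounds one call on $k$ labels by $O(k^2\log k)$ steps, where updating a set of variables is one step. For $r$ nodes of size at most $w$, this analysis gives $O(rw^3)$ time once set updates are charged. Later work uses the labels to prioritize messages (Butz et al. 2010), orders arc reversals heuristically (Madsen 2008), and decides when an intermediate factor is a single CPT (Butz et al. 2013).

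For one marginal, the best labels are understood. They form the boundary DAG of Pearl (1988), which can be derived by arc reversals (Matzkevich and Abramson 1993) or from the c-component factorization of Tian and Pearl (2002). Applied to a JT, however, these methods process the whole BN once per separator. That can take time quadratic in the number $n$ of variables, even for constant $w$. ICM works locally, but its labels need not be minimal.

We propose an architecture that is both local and minimal. Without evidence, and for any fixed ancestral numbering, it labels all messages in $O((n+r)w^2)$ time (Theorem 1). For $r\le n$ and $2\le w\le n/2$, this is optimal in the worst case. Its labels are always correct, and for almost all CPTs no parent can be omitted (Theorem 2). On some BNs they have at most three parents each, while ICM produces a label with $\Omega(n)$ parents under every numbering and every elimination order (Theorem 3). On the input of a single ICM call, listed in order, our routine lowers $O(k^2\log k)$ steps to $O(k\alpha(k))$, where $\alpha$ is the inverse Ackermann function (Corollary 1).

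The architecture draws on two known ideas. Nodes exchange parts of latent projections (Verma 1993) instead of labels, and they are padded to equal size, as in smooth tree decompositions (Bodlaender 1996). The contribution is the computation of all minimal labels within the optimal bound.

Butz et al. handle evidence by adding all observed variables to every node. That device also works here. We further give a Monte Carlo algorithm that labels all posterior node marginals in time independent of the amount of evidence (Theorem 4), and we relate its exponent to Boolean matrix multiplication (Theorem 5).

Without evidence, the labels at each node form a local BN. Ours is the best sound one for the given numbering (Theorem 6). Theorem 5 of Butz et al. asserts that their local BNs preserve all conditional independencies. We refute this with six variables and show that no choice of JT with small nodes repairs it (Theorem 7).

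Section 2 fixes terminology and Section 3 presents the architecture. Section 4 proves its complexity and correctness. Evidence is treated in Section 5 and local BNs in Section 6. Section 7 concludes.

## 2 Definitions

Let $U$ be a set of $n$ variables, each with a finite domain of at least two values. We write $XY$ for $X\cup Y$ and $v$ for $\{v\}$.

**Definition 1** A *BN* is a DAG $D$ on $U$ with a CPT $p(v|P_v)$ for each variable $v$, where $P_v$ is its set of parents. The product of the CPTs is the joint distribution $p(U)$. The *family* of $v$ is $F_v=vP_v$. A numbering $\prec$ is *ancestral* if parents precede their children.

More generally, $p(v|Q)$ denotes a CPT satisfying $p(vQ)=p(v|Q)p(Q)$. It is unique when $p$ is positive. The expression $p(v|Q)$ itself is the *label* of the table.

**Definition 2** Let $An(X)$ consist of $X$ and its ancestors. The *moralization* of $An(X)$ is the undirected graph obtained by making the family of each of its variables complete. For disjoint sets $X,Y,Z$, the independence $I(X,Y,Z)$ *holds in $D$* if $Y$ separates $X$ from $Z$ in the moralization of $An(XYZ)$.

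In that case $X$ and $Z$ are independent given $Y$ under $p$ (Lauritzen et al. 1990). The BN is *faithful* if $p$ has no other independencies. For every DAG and fixed domains, Lebesgue-almost every choice of CPTs is positive and faithful (Meek 1995).

**Definition 3** A *JT* for $D$ is a tree of non-empty subsets of $U$, called *nodes*, in which the nodes containing any one variable are connected and every family lies in some node. Each CPT is assigned to one node containing its family. We write $r$ for the number of nodes and $w$ for the largest node size.

If no node is contained in a neighbour, then $r\le n$.

Consider neighbours $N_i,N_j$ with *separator* $S=N_i\cap N_j$. Let $A_{ij}$ be the set of variables whose CPTs are assigned on $N_i$'s side of this edge. Let $X_{ij}$ be the set of variables occurring on that side but not in $S$. The sets $A_{ij},A_{ji}$ partition $U$, and so do $X_{ij},S,X_{ji}$. The JT property gives

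$$
v\in A_{ij}\ \Rightarrow\ F_v\subseteq X_{ij}S,
\qquad
F_v\cap X_{ij}\ne\emptyset\ \Rightarrow\ v\in A_{ij}. \tag{1}
$$

In particular, $X_{ij}\subseteq A_{ij}\subseteq X_{ij}S$. The *SS message* from $N_i$ to $N_j$ is

$$
\phi_{ij}(S)=\sum_{X_{ij}}\ \prod_{v\in A_{ij}}p(v|P_v).
$$

The CPTs assigned to a node $N$, multiplied by all its incoming messages, give $p(N)$ (Shafer and Shenoy 1990).

For an ordered set $K$ and $v\in K$, let $K_v$ be the set of members of $K$ preceding $v$.

**Definition 4** Fix an ancestral numbering. A *labeling* of $\phi_{ij}$ gives a parent set $Q_v\subseteq S_v$ to each $v\in A_{ij}\cap S$. It is *correct* if $\phi_{ij}=\prod_v t_v$, where each $t_v$ is a CPT for $v$ given $Q_v$.

ICM eliminates variables from a set of labels one at a time. If $x$ has children $v_1\prec\dots\prec v_m$ in the current labels, then the label of $x$ is deleted and the parent set of $v_l$ becomes

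$$
(P_xF_{v_1}\cdots F_{v_{l-1}}P_{v_l})-x, \tag{2}
$$

with parents and families read from the current labels. The resulting labelings are correct (Butz et al. 2009, Theorem 2).

**Definition 5** Let $K\subseteq U$ carry any linear order, and let $E\subseteq U-K$. For $v\in K$, the *minimal parent set* $M_E(v,K)$ consists of those $u\in K_v$ that are joined to $v$, in the moralization of $An(EK_vv)$, by a path with no interior variable in $EK_v$. We write $M(v,K)$ when $E=\emptyset$, and call $p(v|M(v,K))$ a *minimal label*.

The following standard fact explains the name.

**Lemma 1** *For $Q\subseteq K_v$, the independence $I(v,QE,K_v-Q)$ holds in $D$ if and only if $M_E(v,K)\subseteq Q$.*

*Proof* For every $Q$, the test uses the graph in Definition 5. A member of $M_E(v,K)-Q$ is joined to $v$ by a path avoiding $QE$. Conversely, on a path from $v$ to $K_v-Q$ that avoids $QE$, the first member of $K_v$ lies in $M_E(v,K)-Q$. □

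## 3 Labeling messages without evidence

Minimal incoming labels do not determine the minimal outgoing labels.

**Example 1** Take $a\to b\leftarrow h\to c\leftarrow d$ with $b\prec c$. Eliminating $h$ gives the minimal labels $p(b|a)$ and $p(c|a,b,d)$. If the next node eliminates $b$, then ICM returns $p(c|a,d)$, although the message is $p(c|d)$. A rule that sees only the two incoming labels cannot drop $a$, because they could have been CPTs of the original BN.

We therefore pass one more set per variable.

**Definition 6** Let $v\in K\subseteq U$. Let $H(v,K)$ be the set of variables outside $K$ having a directed path to $v$ that meets $K$ only in $v$. The *record* of $v$ on $K$ is the pair $(R_v,B_v)$, where

- $R_v$ is the set of $u\in K-v$ having a directed path to $v$ with no interior variable in $K$;
- $B_v$ is the set of $u\in K-v$ with $H(u,K)\cap H(v,K)\ne\emptyset$.

These are the parents and spouses of $v$ in the latent projection of $D$ onto $K$ (Verma 1993). Note that $u\in B_v$ if and only if $v\in B_u$.

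The architecture has five rules. It uses two algorithms, *ProjectRecords* (PR) and *IdentifyMinimalLabels* (IML).

**Rule 1.** Fix an ancestral numbering, and root the JT at a node of size $w$.

**Rule 2.** Working down from the root, enlarge each node $N$ to a *padded node* $\hat N$ of size $w$ by adding variables of its padded parent. The root and the assignment of CPTs are unchanged.

**Rule 3.** For each CPT $p(v|P_v)$ assigned to $N$, store the record $(P_v,\emptyset)$ at $\hat N$.

**Rule 4.** Once $\hat N_i$ has heard from all neighbours other than $\hat N_j$, it sends $\mathrm{PR}(C,\hat N_i-\hat N_j)$ to $\hat N_j$. Here $C$ is a copy of its assigned records and those received from these other neighbours.

**Rule 5.** After all records are delivered, treat each edge $N_iN_j$ with original separator $S$ as follows. Call $\mathrm{IML}(C,\hat N_i-S)$, where $C$ contains all records held at $\hat N_i$. The label returned for $v$ belongs to $\phi_{ji}$ if the record of $v$ came from $\hat N_j$, and to $\phi_{ij}$ otherwise.

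Like ICM, these rules identify labels and build no tables. Padding therefore has no effect on the size of any table.

**Algorithm 1** PR($C,X$)

```
Input:  records C; a set X of variables having records in C
Output: the records left after eliminating X
for each x in X
    Y = { v : v has a record in C and x ∈ R_v }
    for each v in B_x
        B_v = (B_v ∪ Y) − {x, v}
    for each v in Y
        R_v = (R_v ∪ R_x) − {x}
        B_v = (B_v ∪ B_x ∪ Y) − {x, v}
    delete the record of x
return C
```

IML visits the retained variables in order. It examines a variable of $X$ only when that variable first becomes an ancestor of a visited one. Its merging step resembles the construction of elimination trees (Liu 1990).

**Algorithm 2** IML($C,X$)

```
Input:  records C in ancestral order; a set X of variables having records
Output: a label for each variable outside X that has a record
T = ∅
for each v ∉ X having a record, in increasing order
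    G = {v};  F = {v};  L = ∅;  T = T ∪ {v};  stack = (v)
    while the stack is not empty
        pop y
        F = F ∪ (R_y − X)
        L = L ∪ (R_y ∩ X) ∪ B_y
        add each member of (R_y ∩ X) − T to T, G and the stack
    while (L ∩ T) − G has a member y
        remove the stored pair (G', F') with y ∈ G'
        G = G ∪ G';  F = F ∪ F'
    store (G, F) and output p(v | F − {v})
```

**Example 2** In Example 1, PR eliminates $h$ and leaves $R_b=\{a\}$, $B_b=\{c\}$, $R_c=\{d\}$ and $B_c=\{b\}$. With $X=\emptyset$, IML merges the pair stored for $b$ into that of $c$ and outputs $p(c|a,b,d)$. With $X=\{b\}$, variable $b$ never enters $T$, and IML outputs $p(c|d)$.

## 4 Complexity and correctness

Time is measured on a random access machine with words of logarithmic length. A *set operation* is a union, intersection, difference, insertion, membership test, emptiness test or choice of a member. On subsets of one node, stored as bit arrays, it takes $O(w)$ time.

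**Lemma 2** *On $k$ records, PR uses $O(k)$ set operations per eliminated variable. IML uses $O(k)$ set operations and $O(k)$ union-find operations in total.*

*Proof* The claim for PR is immediate. In IML, each variable with a record enters the stack at most once. Each pass through the second while-loop removes a stored pair, and at most k pairs are ever stored. A union-find structure on the sets $G$ locates that pair. □

A node with many neighbours may eliminate the same variables many times. Padding controls this repetition.

**Lemma 3** *The padded tree is a JT for $D$. The sum of $|\hat N_i-\hat N_j|$ over all ordered pairs of neighbours is at most $2n$.*

*Proof* Let $N$ have parent $N'$. Since $|\hat N'-N|\ge w-|N|$, Rule 2 can be carried out. Each added variable is present in the padded parent, so the nodes containing it stay connected.

We have $\hat N-\hat N'\subseteq N-N'$. A variable in $N-N'$ has $N$ as its highest node in the original JT. Hence these sets are pairwise disjoint, and their sizes sum to at most $n$. Finally, $|\hat N'-\hat N|=|\hat N-\hat N'|$, because the padded nodes have equal size. □

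Our main complexity result follows.

**Theorem 1** *Rules 1–5 run deterministically in $O((n+r)w^2)$ time. Conversely, for all $2\le w\le n/2$ there are a BN and a JT with $r\le n$ whose minimal separator labels, written as lists of variables, have total length $\Omega(nw^2)$.*

*Proof* Padding the nodes and sorting their variables takes $O(n+rw^2)$ time. Each node indexes its bit arrays by its sorted variable list. The record of $v$ starts at one node and travels away from it, only through padded nodes containing $v$. Thus no node holds more than $w$ records. Copying them, or re-indexing them for a neighbour, takes $O(w^2)$ time.

There are $2(r-1)$ calls to PR. By Lemma 3 they eliminate at most $2n$ variables altogether, at a cost of $O(w^2)$ each by Lemma 2. There are $r-1$ calls to IML, also costing $O(w^2)$ each. This proves the upper bound.

For the lower bound, arrange the variables in a line. Let the parents of each variable be its $w-1$ nearest predecessors, or all its predecessors if there are fewer. The intervals of $w$ consecutive variables form a JT with $n-w$ separators. Each separator $S$ has $w-1$ pairwise adjacent variables, so $M(v,S)=S_v$. The total length is $(n-w)w(w-1)/2$. □

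We next prove correctness, beginning with the records.

**Lemma 4** *Let $C$ be a set of records on $K$. Suppose it includes the records of $x$, of all members of $B_x$, and of all $v\in K$ with $x\in R_v$. Then the iteration of PR for $x$ turns the other members of $C$ into records on $K-x$.*

*Proof* Let $Y=\{v\in K:x\in R_v\}$. A directed path into $v$ with no interior variable in $K-x$ either avoids $x$ or splits at $x$, and the latter requires $v\in Y$. So $R_v$ and $H(v,K)$ are unchanged for $v\notin Y$. For $v\in Y$, the set $R_v$ becomes $(R_vR_x)-x$, and

$$
H(v,K-x)=H(v,K)\cup\{x\}\cup H(x,K).
$$

The new $H$-sets of two distinct variables therefore meet in exactly three cases: their old $H$-sets meet, both variables are in $Y$, or one is in $Y$ and the other in $B_x$. These are the updates made by PR. □

**Lemma 5** *After Rule 4, each padded node $\hat N$ holds the record on $\hat N$ of each of its variables. The message from $\hat N_i$ to $\hat N_j$ consists of the records of the variables in $A_{ij}\cap\hat N_j$.*

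*Proof* We work in the padded JT and omit the hats. Fix neighbours $N_i,N_j$ with separator $S$, and put $A=A_{ij}$ and $X=X_{ij}$. By (1):

(a) A directed path traced backwards from a member of $A$ passes only through $X$ until it meets $S$.

(b) A directed path traced forwards from a member of $X$ stays in $X$ until it meets $S$. All its variables up to and including that point are in $A$.

Let $v\in A\cap S$, a set that equals $A\cap N_j$. Since $S\subseteq N_j$ and $X\cap N_j=\emptyset$, fact (a) shows that $H(v,N_j)=H(v,S)\subseteq X$, and that $R_v$ is the same on $S$ as on $N_j$. Fact (b) then shows the same for $B_v$. So the record of $v$ on $S$ is also its record on $N_j$.

We show, by induction on the order of sending, that $N_i$ sends the records on $S$ of $A\cap S$. An assigned record $(P_v,\emptyset)$ is a record on $N_i$, because $H(v,N_i)=\emptyset$. The set $A$ is the disjoint union of the variables assigned to $N_i$ and the sets $A_{li}$ for the other neighbours $N_l$. By the inductive hypothesis and the preceding paragraph, PR receives the records on $N_i$ of $A\cap N_i$.

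Suppose PR currently holds the records on $K$ of $A\cap K$, where $S\subseteq K\subseteq N_i$, and next eliminates $x\in K-S\subseteq X$. By (b), every $v\in K$ with $x\in R_v$ is in $A$. By (a), $H(x,K)\subseteq X$, so (b) also gives $B_x\subseteq A$. Lemma 4 therefore applies at every iteration, which completes the induction.

Finally, each variable of a node $N_j$ either has its CPT assigned there or lies in $A_{ij}$ for exactly one neighbour $N_i$. □

**Lemma 6** *Let $C$ contain the records on $K$ of all variables of $K$, and let $S=K-X$. Then $\mathrm{IML}(C,X)$ outputs $p(v|M(v,S))$ for each $v\in S$.*

*Proof* Fix $v\in S$ and put $W=An(S_vv)$. The numbering is ancestral, so $W\cap S=S_vv$ and $v$ has no child in $W$.

Let $\Gamma^*$ be the undirected graph on $W$ with an edge for each arc $z\to y$ such that $z\notin S$. Let $V$ be the component of $v$. We first claim that

$$
M(v,S)\cup\{v\}=S\cap\bigcup_{y\in V}F_y. \tag{3}
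$$

Take a path from $v$ to $u\in S_v$ in the moralization of $W$, with interior outside $S$. Each edge lies in some family $F_y$ with $y\in W$, and the first lies in $F_v$. If consecutive edges lie in $F_y$ and $F_{y'}$ and share $z\notin S$, then each of $y,y'$ equals $z$ or is adjacent to $z$ in $\Gamma^*$. Hence all these $y$ belong to $V$, and $u$ belongs to the right side of (3).

Conversely, the families of two variables adjacent in $\Gamma^*$ share a variable outside $S$. A path in $\Gamma^*$ from $v$ to $y$ thus gives a walk in the moralization from $v$ to any $u\in F_y\cap S_v$, with interior outside $S$. This proves (3).

We now express (3) in terms of records. Let $\Gamma$ be the undirected graph on $K$ joining $y$ and $z$ whenever $z\in(R_y\cap X)\cup B_y$. For $y\in K\cap W$, call $\{y\}\cup H(y,K)$ the *cone* of $y$. The cones cover $W$, and each is connected in $\Gamma^*$. The cones of distinct $y,z$ intersect exactly when $z\in B_y$.

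Consider an arc from some $z\notin S$ into the cone of $y$. If $z\notin K$, then $z$ lies in that cone. Otherwise $z\in R_y\cap X$, and every member of $R_y\cap X$ has such an arc. It follows that $V$ is the union of the cones of the members of $G$, where $G$ is the component of $v$ in $\Gamma[K\cap W]$. The families of the variables in the cone of $y$ together meet $S$ in $(yR_y)-X$. Hence

$$
M(v,S)\cup\{v\}=\bigcup_{y\in G}\big((yR_y)-X\big). \tag{4}
$$

It remains to verify an invariant. After the iteration for $v$, we have $T=K\cap W$, the stored sets $G$ are the components of $\Gamma[T]$, and each is paired with the right side of (4) evaluated on it.

The set $K\cap W$ is the closure of $S_vv$ under $y\mapsto R_y\cap X$. To see this, follow a directed path from a member of $X\cap W$ towards $S_vv$ until it first meets $S$, and list its variables in $K$. The first while-loop extends the previous closure to this one. Every newly added variable is connected to $v$ in $\Gamma[T]$.

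An edge between a new variable $y$ and an old variable $z$ must have $z\in(R_y\cap X)\cup B_y$, because the old set was closed and the $B$-relation is symmetric. So the old members of $L$ are exactly the old neighbours of new variables. The second while-loop merges exactly their components and unites the corresponding sets $F$. The invariant is preserved, and (4) gives the result. □

We can now strengthen the correctness theorem of Butz et al. For positive BNs, identity (5) below is a form of the factorization of Tian and Pearl (2002). We include a proof because it also yields minimality.

**Theorem 2** *Fix a BN, a JT and an ancestral numbering, with no evidence. Let $N_i,N_j$ be neighbours with separator $S$.*

*(i) Rules 1–5 label $\phi_{ij}$ by $p(v|M(v,S))$ for $v\in A_{ij}\cap S$, and*

$$
\phi_{ij}=\prod_{v\in A_{ij}\cap S}p(v|M(v,S)), \tag{5}
$$

*for a suitable choice of the entries conditioned on configurations of probability zero.*

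*(ii) If the BN is positive and faithful, as it is for almost every choice of CPTs, then every correct labeling of $\phi_{ij}$ satisfies $Q_v\supseteq M(v,S)$ for all $v$.*

*Proof* Lemmas 5 and 6 identify the output. To prove (5), first let the BN be positive. Put $Z=A_{ij}\cap S$. For $v\in Z$, let $\psi_v$ be the sum of $\phi_{ij}$ over the members of $Z$ that follow $v$. Summing out the members of $A_{ij}$ that follow $v$ in decreasing order removes their CPTs one by one. Thus

$$
\psi_v=\sum_{\{x\in X_{ij}:\,x\prec v\}}\ \prod_{a\in A_{ij},\ a\preceq v}p(a|P_a).
$$

The same summation in $p(U)$, together with (1), gives $p(S_vv)=\psi_v\psi'_v$, where

$$
\psi'_v=\sum_{\{x\in X_{ji}:\,x\prec v\}}\ \prod_{a\in A_{ji},\ a\prec v}p(a|P_a).
$$

The factor $\psi'_v$ does not involve $v$. Therefore

$$
p(v|S_v)=\frac{\psi_v}{\sum_v\psi_v}. \tag{6}
$$

The denominator is $\psi_u$ for the previous member $u$ of $Z$, or $1$ if there is none. For the last member of $Z$, the numerator is $\phi_{ij}$. So the product of (6) over $Z$ telescopes to $\phi_{ij}$. (If $Z$ is empty, then $\phi_{ij}=1$.) By Lemma 1, $p(v|S_v)=p(v|M(v,S))$, which proves (5).

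An arbitrary BN is a limit of positive BNs on the same DAG. By compactness, their tables $p(v|M(v,S))$ converge along a subsequence. Both (5) and the identities $p(vQ)=p(v|Q)p(Q)$ pass to the limit. This proves (i).

For (ii), let $\phi_{ij}=\prod_{v\in Z}t_v$ be a correct labeling. Summing in decreasing order gives $\psi_v=\prod_{u\in Z,\,u\preceq v}t_u$. By (6), $p(v|S_v)=t_v$, so $v$ is independent of $S_v-Q_v$ given $Q_v$. By faithfulness this independence holds in $D$, and Lemma 1 gives $M(v,S)\subseteq Q_v$. □

IML also improves on a single call of ICM, in the cost model of Butz et al.

**Corollary 1** *Take an input to ICM consisting of $k$ labels $p(v|P_v)$, listed in ancestral order, and a set $X$ of labeled variables. On the records $(P_v,\emptyset)$, IML takes $O(k\alpha(k))$ steps when set operations have unit cost. Its output labels are correct for all tables bearing the input labels. Each parent set is contained in the one returned by ICM, under any elimination order.*

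*Proof* The bound follows from Lemma 2, since $O(k)$ union-find operations take $O(k\alpha(k))$ steps (Tarjan 1975).

Let $K$ be the set of variables mentioned in the labels. Give each unlabeled variable an arbitrary prior, which yields a BN on $K$. Use the JT with nodes $K$ and $K-X$, assigning the input tables to the first and the priors to the second. The records on $K$ are $(P_v,\emptyset)$. Unlabeled variables are isolated in the graph $\Gamma$ of Lemma 6, so omitting their records changes no other label. Correctness follows from Lemma 6 and (5). Containment follows from Theorem 2(ii), applied with positive faithful tables. □

If the labels are not in order, one sort adds $O(k\log k)$ steps. Over a whole JT, the saving in table size can be exponential.

**Theorem 3** *For every $k\ge1$ there are a DAG on $7k+2$ variables and a JT with assigned CPTs such that, without evidence and under every ancestral numbering:*

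*(i) every minimal message label has at most three parents;*

*(ii) under all elimination orders, ICM produces a message label with at least $k/2$ parents.*

*Proof* For $1\le i\le k$, take $a_i\to b_i\leftarrow h_i\to c_i\leftarrow d_i$, with further arcs $b_i\to y_i$ and $c_i\to z_i$. Add the chains $y_1\to\dots\to y_{k+1}$ and $z_1\to\dots\to z_{k+1}$.

The JT is a star. Its centre contains all variables except $h_1,\dots,h_k,y_{k+1},z_{k+1}$. Leaf $a_ib_ic_id_ih_i$ receives the CPTs of $b_i,c_i,h_i$. Two more leaves, $a_1\cdots a_kz_kz_{k+1}$ and $d_1\cdots d_ky_ky_{k+1}$, receive the CPTs of $z_{k+1}$ and $y_{k+1}$, respectively. The centre receives the rest.

The first $k$ separators have four variables each. In the moralization of $An(a_1\cdots a_kz_k)$ every $a_i$ is isolated, so all minimal parent sets on this separator are empty. The last separator is symmetric. This proves (i).

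Suppose $b_i\prec c_i$. By (2), eliminating $h_i$ makes $a_i$ a parent of $c_i$. The labels at the centre then contain the path $a_i\to c_i\to z_i\to\dots\to z_k$. The message towards $a_1\cdots a_kz_kz_{k+1}$ eliminates all its interior variables. Under (2), a child keeps its other parents and inherits those of the eliminated variable. Hence $a_i$ ends as a parent of $z_k$.

Likewise, if $c_i\prec b_i$, then $d_i$ ends as a parent of $y_k$ in the message towards the last leaf. One of the two cases occurs for at least $k/2$ indices. □

## 5 Labeling under evidence

Given evidence $E=e$, Butz et al. add $E$ to every node, label the messages of the enlarged JT, and then substitute $e$. Theorems 1 and 2 apply directly to that JT.

**Corollary 2** *The minimal labels of the enlarged JT can be identified in $O((n+r)(w+|E|)^2)$ time. After $e$ is substituted, the tables at each node $N$ multiply to $p(N-E,E=e)$.*

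This cost grows with $|E|$. The growth can be avoided if we label the posterior marginals instead of the SS messages. By the chain rule and Lemma 1, for any ordered $K\subseteq U-E$ and $p(e)>0$,

$$
p(K|e)=\prod_{v\in K}p(v|M_E(v,K),e).
$$

For a faithful BN, no parent can be omitted from a label that is to hold for all values of $E$.

Let $s=\sum_N|N|$, so that $s\ge n$. Fix a constant $\omega$ larger than the exponent of matrix multiplication over the rationals. The value $2.38$ is admissible (Coppersmith and Winograd 1990), and later bounds on the exponent carry over.

**Theorem 4** *Let $E\subseteq U$. For every node and every separator, let the set $K$ of its variables outside $E$ be given an arbitrary linear order. A Monte Carlo algorithm computes all sets $M_E(v,K)$ in $O(\sum_N|N|^\omega)$ time, with total error probability $O(1/s)$.*

*Proof* We run JT propagation on a random Gaussian BN with the same DAG, modulo a random prime.

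Give each arc $u\to v$ a weight $\lambda_{uv}$. Consider the model $v=\sum_{u\in P_v}\lambda_{uv}u+\varepsilon_v$, with independent standard normal errors. Let $g_v$ be the vector with entry $1$ at $v$, entries $-\lambda_{uv}$ at the parents, and zeros elsewhere. The inverse covariance matrix is $\sum_vg_vg_v^T$. Let $J$ be its principal submatrix on $U-E$. Then $J$ is positive definite, and $J^{-1}$ is the covariance matrix given $E$.

Fix $K$, $v\in K$ and $u\in K_v$, and put $Z=U-(EK_vv)$. By Cramer's rule, the coefficient of $u$ in the regression of $v$ on $EK_v$ is

$$
\beta_{vu}=\pm\frac{\det J[Zv,Zu]}{\det J[Zv,Zv]}. \tag{7}
$$

It vanishes exactly when $u$ and $v$ are independent given $(EK_v)-u$. Such an independence holds for all weights if and only if it holds in $D$ (Spirtes et al. 2000; see Uhler et al. 2013 for unit error variances). By Lemma 1, the numerator of (7) is a non-zero polynomial in the weights exactly when $u\in M_E(v,K)$.

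We next compute all coefficients (7) for given weights. Delete $E$ from the nodes and root the JT. Let $J_N$ be the sum of $g_vg_v^T$ over the CPTs assigned to $N$, restricted to the remaining variables of $N$. It is obtained by one matrix product, and $J$ is the sum of the $J_N$.

For a node $N$, let $S$ be its separator towards the root, empty at the root itself, and put $X=N-S$. Working upwards, let $\tilde J$ be $J_N$ plus the matrices received from the children of $N$. Put

$$
\Lambda=-\tilde J[X,X]^{-1}\tilde J[X,S],
$$

and send $\tilde J[S,S]+\tilde J[S,X]\Lambda$ to the parent. This is block Gaussian elimination of $J$. Since $X$ occurs only in the subtree of $N$, its rows in $\tilde J$ are its complete rows after the variables occurring only below $N$ have been eliminated. Thus, given $S$ and $E$, the vector $X$ has covariance $\tilde J[X,X]^{-1}$, and its regression matrix on $S$ is $\Lambda$. Working downwards, we obtain

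$$
J^{-1}[X,S]=\Lambda J^{-1}[S,S],\qquad
J^{-1}[X,X]=\tilde J[X,X]^{-1}+\Lambda J^{-1}[S,S]\Lambda^T.
$$

These are the selected inversion recurrences (Erisman and Tinney 1975).

For each $K$, now factor $J^{-1}[K,K]=L\Delta L^T$, with $\Delta$ diagonal and $L$ unit lower triangular in the given order. The entries of $L^{-1}$ below the diagonal are the $-\beta_{vu}$. Block recursion factors and inverts a positive definite matrix of order $k$ in $O(k^\omega)$ operations (Bunch and Hopcroft 1974). It divides only by the pivots, which are ratios of consecutive leading principal minors. Charging each separator to its lower node gives $O(\sum_N|N|^\omega)$ operations in total.

It remains to keep the numbers short. There are $O(s)$ pivots. Each is a ratio of principal minors of $J$, by Schur's determinant formula for $\tilde J[X,X]$ and by Jacobi's for $J^{-1}[K,K]$. Together with the minors in (7), this makes $O(s^2)$ relevant minors, each of degree at most $2s$ in the weights.

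Choose the weights independently and uniformly from $\{1,\dots,s^5\}$. A non-zero polynomial of degree at most $2s$ then vanishes with probability at most $2s^{-4}$ (Schwartz 1980). So, except with probability $O(s^{-2})$, every relevant non-zero polynomial takes a non-zero value.

These values have $O(s\log s)$ bits, so each has $O(s)$ prime divisors in $[s^5,2s^5]$. That interval contains $\Omega(s^5/\log s)$ primes. A uniformly random one, $q$, therefore divides none of the values, except with probability $O(s^{-2}\log s)$. It can be sampled in polylogarithmic time with failure probability $O(1/s)$.

Carry out the computation modulo $q$. A fixed rational scheme for matrix multiplication is valid modulo all sufficiently large primes. Outside the exceptional events, every pivot is invertible modulo $q$, and $\beta_{vu}$ is non-zero modulo $q$ exactly when $u\in M_E(v,K)$. Additions and multiplications take constant time.

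Finally, the divisions can also be made within the time bound. Store each field element as a pair consisting of a numerator and a non-zero denominator modulo $q$. Then all four field operations, and the test for zero, take constant time. □

With $E=\emptyset$ and an ancestral numbering, Theorem 4 gives a second way to find the labels of Theorem 2. Its bound is better than that of Theorem 1 when a few large nodes have very many small neighbours.

Wienöbst et al. (2025) showed that computing a latent projection is as hard as Boolean matrix multiplication. The same obstacle arises when only labels are requested.

**Theorem 5** *Let $c\ge2$. If the minimal labels of all messages without evidence can be identified in $O(\sum_N|N|^c)$ time, then two Boolean $k\times k$ matrices can be multiplied in $O(k^c)$ time, with the same error probability.*

*Proof* Given matrices $A$ and $B$, take variables $a_i,b_i,d_i$ for $1\le i\le k$, with the $a_i$ numbered first. Draw $a_i\to b_j$ when $A_{ij}=1$, and $b_j\to d_l$ when $B_{jl}=1$. Give each pair $a_i,d_l$ a new common child $y_{il}$. Use the star whose centre contains all $a_i,b_j,d_l$ and whose leaves are the families $a_id_ly_{il}$.

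In the moralization of $An(a_id_l)$, variable $a_i$ is isolated unless it is an ancestor of $d_l$. Hence $a_i\in M(d_l,\{a_i,d_l\})$ exactly when $(AB)_{il}=1$. Moreover, $\sum_N|N|^c=(3k)^c+3^ck^2=O(k^c)$. □

The input and output of this instance have length $O(k^2)$. Labeling every JT in time linear in input plus output would therefore give Boolean matrix multiplication in quadratic time.

## 6 Local BNs and their limits

Without evidence, each variable of a node $N$ has exactly one label among those assigned or sent to $N$. These labels define a *local BN* with DAG $D_N$. A DAG on $N$ is *sound* if every independence holding in it also holds in $D$. Butz et al. prove soundness for their local BNs. Ours are also the boundary DAGs of the node marginals.

**Theorem 6** *After Rules 1–5, the parent set of $v$ in $D_N$ is $M(v,N)$. The DAG $D_N$ is sound, and it is a subgraph of every sound DAG on $N$ whose arcs respect $\prec$. Consequently, every independence holding in any such DAG holds in $D_N$.*

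*Proof* The labels depend only on the structure, so we may take the BN to be positive and faithful. By Theorem 2, the CPTs at $N$ multiply to $p(N)$. Every independence of $D_N$ therefore holds under $p$, and hence in $D$.

Let $Q'_v$ be the parent set of $v$ in a sound DAG respecting $\prec$. Then $I(v,Q'_v,N_v-Q'_v)$ holds in that DAG and so in $D$. Lemma 1 gives $M(v,N)\subseteq Q'_v$. In particular, $M(v,N)$ is contained in the parent set $Q_v$ of $v$ in $D_N$.

For the reverse inclusion, suppose first that the CPT of $v$ is assigned to $N$. Then $Q_v=P_v\subseteq M(v,N)$. Otherwise $Q_v=M(v,S)$ for a separator $S\subseteq N$. Put $Q=M(v,N)$, so that $Q\subseteq Q_v\subseteq S_v$. The independence $I(v,Q,N_v-Q)$ implies $I(v,Q,S_v-Q)$, and Lemma 1 gives $Q_v\subseteq Q$.

The last claim holds because deleting arcs destroys no independence. □

Theorem 5 of Butz et al. (2009) claims that every $I(X,Y,Z)$ holding in $D$, with $Y\ne\emptyset$ and $XYZ\subseteq N$, holds in their local BN. It is well known that a marginal of a DAG model need not be a DAG model (Richardson and Spirtes 2002). We show that this obstruction occurs in JT nodes, and that it can survive any choice of a JT with small nodes.

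**Theorem 7** *For every $k\ge1$ there is a DAG $D$ on $3k+3$ variables with the following properties. It has a JT with nodes of size at most seven. Every JT for $D$ with nodes of size at most $k+4$ has a node $N$ on which no sound DAG preserves all independencies $I(X,Y,Z)$ of $D$ with $Y\ne\emptyset$ and $XYZ\subseteq N$.*

*Proof* For $1\le i\le k$, take the arcs

$$
b_{i-1}\to b_i\leftarrow h_i\to c_i\leftarrow c_{i-1}.
$$

Add a variable $y$ with parents $b_0,c_0,b_k,c_k$. The sets $b_0c_0b_{i-1}c_{i-1}b_ic_ih_i$, in order and followed by $F_y$, form a JT with nodes of size at most seven.

In any JT with nodes of size at most $k+4$, choose a node $N\supseteq F_y$. Since $|F_y|=5$, some $h_i$ is missing from $N$. Take the least such $i$. Let $b^-$ be the last of $b_0,\dots,b_{i-1}$ in $N$, and let $b^+$ be the first of $b_i,\dots,b_k$ in $N$. Define $c^-$ and $c^+$ likewise.

Each consecutive pair in the sequence $b^-,b^+,c^+,c^-$ is joined in $D$ by a path whose interior variables lie outside $N$ and are ancestors of an endpoint. So no subset of $N$ separates such a pair in $D$. Non-adjacent variables of a DAG are separated by the parents of one of them. Hence each of these pairs is adjacent in every sound DAG $D'$ on $N$.

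Let $Y=\{c_0,h_1,\dots,h_{i-1}\}$, a non-empty subset of $N$. In the moralization of $An(b^-c^+Y)$, every edge leaving $\{b_0,\dots,b^-\}$ ends in $Y$. Thus $I(b^-,Y,c^+)$ holds in $D$.

Suppose it holds in $D'$. If $b^+$ were a parent of $c^+$ in $D'$, then $b^-,b^+,c^+$ would be a path avoiding $Y$ in the relevant moralization. Therefore $c^+\to b^+$ in $D'$. Symmetrically, $I(c^-,\{b_0,h_1,\dots,h_{i-1}\},b^+)$ holds in $D$, and preserving it forces $b^+\to c^+$. No DAG contains both arcs. □

**Example 3** For $k=1$, the moral graph is chordal, with cliques $b_0c_0b_1c_1h_1$ and $b_0c_0b_1c_1y$. If $b_1\prec c_1$, then ICM sends $p(c_1|b_0,b_1,c_0)$ to the second node. The conditional independence $I(b_0,c_0,c_1)$ is lost there. The argument of Butz et al. takes the eliminated variable to lie in every family of the relevant ancestral subgraph, which fails for the family of $b_0$.

Heng et al. (2026) obtain exact local models by merging clusters. Theorem 7 shows that any JT with exact local BNs must sometimes have a node with more than $n/3$ variables, even when seven suffice for inference.

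## 7 Conclusion

Passing records in place of labels allows a JT to identify its minimal CPT messages by local computation. Without evidence and for a fixed ancestral numbering, all labels are found in $O((n+r)w^2)$ time, which matches the worst-case output length when $r\le n$ and $2\le w\le n/2$. They are contained in the labels of Butz et al. and can describe exponentially smaller tables. The local BNs they define are the best sound ones for that numbering, although no JT with small nodes can preserve all conditional independencies in general.

Under evidence, the minimal labels of the posterior marginals can be found by a Monte Carlo algorithm in $O(\sum_N|N|^\omega)$ time. We leave open whether that bound can be attained deterministically.

## References

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing, 25*(6), 1305–1317.

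Bunch, J. R., & Hopcroft, J. E. (1974). Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation, 28*, 231–236.

Butz, C. J., Hua, S., Konkel, K., & Yao, H. (2010). Join tree propagation with prioritized messages. *Networks, 55*(4), 350–359.

Butz, C. J., Yan, W., & Madsen, A. L. (2013). d-Separation: Strong completeness of semantics in Bayesian network inference. In *Proc. 26th Canadian conference on artificial intelligence*.

Butz, C. J., Yao, H., & Hua, S. (2009). A join tree probability propagation architecture for semantic modeling. *Journal of Intelligent Information Systems, 33*, 145–178.

Cooper, G. F. (1990). The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence, 42*(2–3), 393–405.

Coppersmith, D., & Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation, 9*(3), 251–280.

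Erisman, A. M., & Tinney, W. F. (1975). On computing certain elements of the inverse of a sparse matrix. *Communications of the ACM, 18*(3), 177–179.

Heng, P., Hu, X., & Sun, Y. (2026). Decomposition for Bayesian networks: Local and parallel inference. arXiv:2607.04650.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., & Leimer, H. G. (1990). Independence properties of directed Markov fields. *Networks, 20*(5), 491–505.

Liu, J. W. H. (1990). The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications, 11*(1), 134–172.

Madsen, A. L. (2008). New methods for marginalization in lazy propagation. In *Proc. 4th European workshop on probabilistic graphical models*.

Madsen, A. L., & Jensen, F. V. (1999). LAZY propagation: A junction tree inference algorithm based on lazy evaluation. *Artificial Intelligence, 113*(1–2), 203–245.

Matzkevich, I., & Abramson, B. (1993). Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *Proc. 9th conference on uncertainty in artificial intelligence*. arXiv:1303.1473.

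Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th conference on uncertainty in artificial intelligence* (pp. 411–418).

Pearl, J. (1988). *Probabilistic reasoning in intelligent systems: Networks of plausible inference*. San Francisco: Morgan Kaufmann.

Richardson, T., & Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics, 30*(4), 962–1030.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM, 27*(4), 701–717.

Shafer, G., & Shenoy, P. P. (1990). Probability propagation. *Annals of Mathematics and Artificial Intelligence, 2*, 327–352.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, prediction, and search* (2nd ed.). Cambridge: MIT Press.

Tarjan, R. E. (1975). Efficiency of a good but not linear set union algorithm. *Journal of the ACM, 22*(2), 215–225.

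Tian, J., & Pearl, J. (2002). On the testable implications of causal models with hidden variables. In *Proc. 18th conference on uncertainty in artificial intelligence*. arXiv:1301.0608.

Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics, 41*(2), 436–463.

Verma, T. S. (1993). *Graphical aspects of causal models*. Technical Report R-191, Computer Science Department, University of California, Los Angeles.

Wienöbst, M., Weichwald, S., & Henckel, L. (2025). Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758.
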